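# Approximate simultaneous convexification in polylogarithmic size: two classes of junctions in gas and water networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Simultaneous convexification relaxes several constraint functions at once, using the convex hull of their joint graph. Liers, Martin, Merkert, Mertens and Michaels made this hull accessible to separation for a gas junction with three pipes, two fixed flow directions and no pressure bounds. We study junctions of any degree $d$ in which all flow directions may be free. We treat two classes: continuous semialgebraic loss laws without bounds on the pressures at the neighboring nodes, and piecewise quadratic loss laws with arbitrary pressure bounds. For every fixed junction in either class, we construct a relaxation within Hausdorff distance $\varepsilon$ of the hull that uses $O(\log^d(1/\varepsilon))$ linear matrix inequalities of order $O(\log^d(1/\varepsilon))$. The constants depend on the junction and are not explicit. We also prove that an error cannot be avoided in either class. There are a water junction of degree four and a pressure-bounded gas junction of degree six whose hulls have no semidefinite representation.

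**Keywords** Mixed-integer nonlinear programming · Simultaneous convexification · Semidefinite relaxation · Gas and water networks

## 1 Introduction

This paper is concerned with convex relaxations for mixed-integer nonlinear problems on gas and water networks. In such networks, the pressure loss along a pipe is a nonlinear function of its flow, and the flows meeting at a junction are coupled by a conservation equation. Relaxing each pipe separately ignores this coupling. The strongest relaxation of a junction is the convex hull of all its feasible states, called the simultaneous convex hull.

Ballerstein [4] described such hulls through the convex envelopes of all linear combinations of the constraint functions. Liers et al. [16] turned this description into a separation method. They derived the required envelopes for three pipes with the Weymouth law $c\,q|q|$, with two fixed flow directions and without pressure bounds. Their treatment of higher degrees gives no guarantee on the quality of the relaxation. They close by asking for tight approximations under which their separation problem stays convex.

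Exact conic descriptions are available in several special cases. After splitting by flow directions, the results of Anstreicher and Burer [1] cover Weymouth junctions of degree at most four without pressure bounds. Okumuşoğlu and Kocuk [17] handle a single pipe with pressure bounds, and Zhang, Ouyang and Yang [22] handle all quadratics on a particular planar region with a curved boundary. Dey and Kocuk [12] study power laws on a simplex, where Blekherman et al. [7] settle the quadratic case. For the general junctions considered here, one has to rely on approximation. Discretization [6] and general convergence bounds for moment relaxations [3,15] give sizes polynomial in $1/\varepsilon$. Logarithmic size is known for special sets such as second-order cones [5]. Exponential convergence is also known for individual trigonometric objectives with nondegenerate minimizers [2], but a bound for the hull must hold for all objectives at once.

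We prove that polylogarithmic size suffices for every fixed junction in two classes. Both allow any degree and free flow directions. The first allows all continuous semialgebraic laws, including the Hazen–Williams law for water, but no bounds on the pressures at neighboring nodes. The second allows such bounds and requires piecewise quadratic laws. To our knowledge, the best previous guarantees for either class were polynomial in $1/\varepsilon$. We further show that each class contains a junction without any exact semidefinite description.

The construction applies moment relaxations in the sense of Lasserre [14] on cells that shrink geometrically towards the boundary. Coverings of this type appear in the work of Yomdin [21]. The main step is a uniform sum-of-squares decomposition on these cells. It uses rescaling and elimination of variables in the manner of Fefferman and Phong [13], together with a way to undo the rescaling without a partition of unity. The negative results start from a criterion of Scheiderer [20]. The use of fractional powers as an obstruction is due to Bodirsky, Kummer and Thom [9].

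Section 2 introduces the model and states the results. Section 3 proves the decomposition, and Sect. 4 derives the relaxation and the resulting cutting planes. The two counterexamples are given in Sect. 5.

## 2 Junctions and their convex hulls

A junction of degree $d\ge2$ consists of a central node with demand $b$ and $d$ pipes. Let $q_i$ be the flow in pipe $i$ towards the center. Let $t$ be the potential at the center, that is, the squared pressure for gas and the head for water. The potential at the other end of pipe $i$ is $t+\psi_i(q_i)$. Throughout, the loss laws $\psi_i:\mathbb R\to\mathbb R$ are continuous and semialgebraic. The *junction set* is

$$
X:=\Big\{(t,q,z)\ \Big|\ z_i=\psi_i(q_i),\ \ \sum_{i=1}^d q_i=b,\ \ l\le q\le u,\ \ \underline\pi_0\le t\le\overline\pi_0,\ \ \underline\pi_i\le t+z_i\le\overline\pi_i\Big\}.
$$

The bounds $l,u,\underline\pi_0,\overline\pi_0$ are finite, and $l_i<0<u_i$ is allowed. We assume $X\neq\emptyset$ and write $Y:=\operatorname{conv}(X)$. The two classes are defined by the following conditions.

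**(A)** We have $\underline\pi_i=-\infty$ and $\overline\pi_i=\infty$ for $i=1,\dots,d$.

**(B)** Each $\psi_i$ consists of finitely many polynomial pieces of degree at most two.

The junction of [16] satisfies both conditions. A set is called *semidefinite representable* if it is a linear image of the solution set of finitely many linear matrix inequalities (LMIs). We denote the Euclidean unit ball by $\mathbb B$.

**Theorem 1** *Let $X$ be a junction set of degree $d$ that satisfies (A) or (B). There is a constant $C$, depending on the junction, with the following property. For every $\varepsilon\in(0,\frac12)$ there is a compact convex set $Y_\varepsilon$ with*

$$Y\subseteq Y_\varepsilon\subseteq Y+\varepsilon\mathbb B$$

*that is represented by at most $C\log^d(1/\varepsilon)$ LMIs of order at most $C\log^d(1/\varepsilon)$, using at most $C\log^{2d}(1/\varepsilon)$ variables and further linear constraints.*

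**Theorem 2** *In each of the following settings there is a junction, with all flow directions fixed, for which $Y$ is not semidefinite representable.*

1. *Condition (A) holds, $d=4$, and $\psi_i(q)=q|q|^{\kappa-1}$ for any given rational $\kappa\in(\frac32,2)$.*
2. *We have $d=6$ and $\psi_i(q)=q|q|$, and pressure bounds are present.*

The first setting includes the Hazen–Williams exponent $\kappa=1.852$. Adding pipes with zero flow extends both statements to all larger degrees.

## 3 Uniform sums of squares

Let $\Delta_r$ be the open complex polydisc of radius $r$ about the origin. All holomorphic functions below are real at real points. Such a function has *complexity at most $K$* if its graph, viewed as a real set, is a Boolean combination of at most $K$ polynomial inequalities of degree at most $K$. We use standard facts on semialgebraic sets from [8].

**Definition 1** Let $f(x,y)$ be holomorphic on a polydisc, with $x\in\mathbb C$ and $y\in\mathbb C^n$. Let $H$ be its Hessian with respect to $y$. We call $f$ *$K$-admissible* if

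1. $|f|\le K$, the complexity of $f$ is at most $K$, and $f\ge0$ at real points;
2. either $H$ is constant, or $0\preceq H(p)\preceq K H(p')$ for all real points $p,p'$.

No curvature condition is imposed in the direction $x$.

**Theorem 3** *For all $n\ge0$ and $K\ge1$ there is an integer $N\ge1$ such that every $K$-admissible function on $\Delta_1$ is, on $\Delta_{1/N}$, a sum of squares of $N$ holomorphic functions bounded by $N$.*

The point is that $N$ does not depend on the function. We therefore study sequences of functions.

### 3.1 Sequences of holomorphic functions

Fix a nonprincipal ultrafilter on $\mathbb N$. Limits and the phrase "almost all" refer to it. Let $\mathcal O$ be the ring of sequences $f=(f_\nu)$ for which almost all $f_\nu(x,y)$ are holomorphic and uniformly bounded on some common $\Delta_r$. Two sequences are identified if their germs at $0$ agree for almost all $\nu$. Let $\mathcal O_y$ be the subring of elements that do not depend on $x$. By Montel's theorem, each $f\in\mathcal O$ has a limit germ $\bar f$.

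The following classical facts hold in $\mathcal O$ and commute with taking limits. Indeed, their usual proofs by Cauchy integrals use circles that can be chosen for the limit, and the same circles then work for almost all $\nu$.

- **Square roots.** If $\bar f(0)>0$, then $f$ is the square of a unit.
- **Implicit functions.** The implicit function theorem holds if its hypotheses are satisfied by the limit.
- **Preparation and division.** If $\bar f(x,0)$ has finite order $m$ at $0$, then $f=UP$, where $U$ is a unit and $P\in\mathcal O_y[x]$ is monic with $\bar P(x,0)=x^m$. Every element of $\mathcal O$ is uniquely of the form $aP+r$, with $a\in\mathcal O$ and $r\in\mathcal O_y[x]$ of degree less than $m$.
- **Separation of roots.** Let $Q\in\mathcal O_y[x]$ be monic, and let $x_k$ be the distinct real roots of $\bar Q(x,0)$, with multiplicities $m_k$. Then

$$Q=(E_1^2+E_2^2)\prod_k Q_k,\qquad \bar Q_k(x,0)=(x-x_k)^{m_k},\tag{1}$$

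with $E_1,E_2\in\mathcal O_y[x]$ and monic $Q_k\in\mathcal O_y[x]$. Here $E_1+iE_2$ lifts the factor of $\bar Q(x,0)$ whose roots lie in the upper half-plane.

We call $f\in\mathcal O$ *tame* if almost all $f_\nu$ have uniformly bounded complexity on some common polydisc. Tameness is preserved by arithmetic operations, derivatives, substitutions and implicit functions. It also passes to the coefficients of the polynomial $P$ above. For fixed $y$, this is the only monic polynomial of degree $m$ for which $f/P$ and $P/f$ are bounded on a suitable fixed disc. Each of these constructions is thus given by a first-order formula that depends on $\nu$ only through real parameters, and quantifier elimination bounds its complexity.

The next lemma is a form of the Bernstein inequality for algebraic functions, see [19].

**Lemma 1** *Every nonzero tame $f\in\mathcal O$ can be written as $f=\gamma g$, where $\gamma$ is a bounded sequence of positive constants, $g$ is tame and $\bar g\ne0$. If $\bar f=0$, then $\bar\gamma=0$.*

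*Proof* By the bound on the complexity, there is an integer $p$ such that the restriction of almost every $f_\nu$ to a complex line through $0$ is constant or takes each value at most $p$ times. Cartwright's theorem [11] states that such a function $\sum_k a_k\zeta^k$ on the unit disc is bounded on $|\zeta|\le\frac12$ by $C(p)\max_{k\le p}|a_k|$.

Let $\gamma_\nu$ be the largest modulus of a Taylor coefficient of $f_\nu$ of order at most $p$. Applying the theorem on every line gives $|f_\nu|\le C'\gamma_\nu$ on a fixed smaller polydisc. Hence $g:=f/\gamma$ lies in $\mathcal O$, and one of the Taylor coefficients of $\bar g$ has modulus one. The assertions on $\gamma$ follow from Cauchy's estimates. □

### 3.2 Passing to polynomial squares

We will magnify the variable $x$ by unbounded factors. To return to the original scale, we need squares that are polynomial in $x$.

**Lemma 2** *Let $P\in\mathcal O_y[x]$ be monic with $\bar P(x,0)=x^{2k}$ and $k\ge1$. If $P$ is a sum of squares in $\mathcal O$, then it is a sum of squares in $\mathcal O_y[x]$.*

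*Proof* Write $P=g_0^2+\dots+g_s^2$. Every $\bar g_j(x,0)$ is divisible by $x^k$. After a constant orthogonal transformation, we may assume that $\bar g_0(x,0)$ has order exactly $k$ and that

$$\bar g_j(x,0)=O(x^{k+1})\qquad(j\ge1).\tag{2}$$

Prepare $g_0=UW$ with $W$ monic of degree $k$. We write $\operatorname{rem}$ for the remainder modulo $W$.

For a constant $M\ge1$, to be fixed below, put

$$\omega:=\sum_{i=0}^{k-1}(Mx)^{2i},\qquad h_j:=\frac{g_j}{\sqrt\omega},\qquad g_{ij}:=(Mx)^ih_j\qquad(0\le i<k,\ 1\le j\le s).$$

Then $P=U^2W^2+\sum g_{ij}^2$. Divide $g_{ij}=a_{ij}W+r_{ij}$. The polynomial $P-\sum r_{ij}^2$ is monic of degree $2k$ and divisible by $W$ in $\mathcal O$. By uniqueness of division,

$$P-\sum r_{ij}^2=W(W+2\lambda)\tag{3}$$

for some $\lambda\in\mathcal O_y[x]$ of degree less than $k$. Expanding the squares and cancelling $W$ gives

$$W+2\lambda=W\Big(U^2+\sum a_{ij}^2\Big)+2\sum a_{ij}r_{ij}.$$

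Hence $\lambda=\operatorname{rem}\big(\sum_j e_jh_j\big)$ with $e_j:=\sum_i(Mx)^ia_{ij}$. Writing $\operatorname{rem}(e_j)=\sum_i c_{ij}(Mx)^i$ with $c_{ij}\in\mathcal O_y$, we obtain

$$\lambda=\sum_{i,j}c_{ij}r_{ij}.$$

We claim that $\bar c_{ij}(0)=O(1/M)$. By (2), we have $\bar a_{ij}(x,0)=\bar g_{ij}(x,0)/x^k$, and therefore

$$\bar e_j(x,0)=\sqrt\omega\cdot\bar g_j(x,0)/x^k.$$

The first factor is a fixed power series in $Mx$. The second does not depend on $M$ and has no constant term. So the coefficient of $x^i$ in the product is $O(M^{i-1})$. For $i<k$ this coefficient equals $M^i\bar c_{ij}(0)$, which proves the claim.

Fix $M$ such that $\sum\bar c_{ij}(0)^2<1$, and abbreviate the index pairs by $\alpha,\beta$. By (3) and Lagrange's identity,

$$P=(W+\lambda)^2+\Big(1-\sum_\alpha c_\alpha^2\Big)\sum_\alpha r_\alpha^2+\sum_{\alpha<\beta}(c_\alpha r_\beta-c_\beta r_\alpha)^2.$$

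The factor $1-\sum c_\alpha^2$ is a square in $\mathcal O_y$. □

### 3.3 Proof of Theorem 3

Call $f\in\mathcal O$ admissible if, for some $K$, almost all $f_\nu$ are $K$-admissible on a common polydisc. It suffices to show that every admissible element is a sum of squares in $\mathcal O$. Indeed, if the theorem fails, we can choose a counterexample $f_\nu$ for each $N=\nu$. A decomposition of this sequence gives a common radius, bound and number of squares for almost all $\nu$, which is a contradiction.

We use induction on $n$. By Lemma 1 we may assume $\bar f\ne0$. If $\bar f(0)>0$, then $f$ is a square. So let $\bar f(0)=0$. Then the origin is a local minimizer of $\bar f$, and $\bar H(0)\succeq0$.

**Case 1: $\bar H(0)\ne0$.** This case does not occur for $n=0$. We may assume $\partial_{y_n}^2\bar f(0)>0$. Solve $\partial_{y_n}f=0$ by $y_n=\zeta(x,y_1,\dots,y_{n-1})$, and let $f_1$ be the result of substituting $\zeta$ into $f$. Taylor's formula gives

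$$f=f_1+U\,(y_n-\zeta)^2,\qquad \bar U(0)>0.$$

The element $f_1$ is tame and nonnegative. Its Hessian $H_1$ in the remaining $y$-variables is the Schur complement of $H$ along $y_n=\zeta$. If $H$ is constant, so is $H_1$. Otherwise, the formula

$$v^\top H_1v=\min_{w\in\mathbb R}\ (v,w)^\top H\,(v,w)$$

shows that $H_1$ inherits the inequalities of Definition 1. Thus $f_1$ is admissible, and the induction hypothesis applies.

**Case 2: $\bar H(0)=0$.** By Definition 1, $\bar H$ vanishes identically. Hence $\bar f=R(x)+\sum_iL_i(x)y_i$. Nonnegativity near the origin implies $|L_i|\le C R$ for small real $x$. Therefore

$$\bar f=x^m\cdot(\text{a germ that is positive at }0)\tag{4}$$

for some even $m\ge2$. We use a second induction, on $m$.

Prepare $f=UP$. Then $\bar U(0)>0$ and $\bar P=x^m$. Write

$$P=(x-a)^m+\sum_{j=1}^m c_j(y)(x-a)^{m-j},$$

where the sequence of real constants $a$ is chosen such that $c_1(0)=0$. The $c_j$ are tame, and $\bar a=0=\bar c_j$. If all $c_j$ vanish, $P$ is a square.

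Otherwise, let $\gamma_j$ be the factor of $c_j$ given by Lemma 1, with $\gamma_j:=0$ if $c_j=0$. Put

$$\eta:=\max_j\gamma_j^{1/j},\qquad Q(x,y):=\eta^{-m}P(a+\eta x,y).$$

Then $\bar\eta=0$, the polynomial $Q$ lies in $\mathcal O_y[x]$, and $\bar Q\ne x^m$. Moreover, $\bar Q(x,0)$ is nonnegative on $\mathbb R$ and has no term $x^{m-1}$. Factor $Q$ as in (1). All multiplicities $m_k$ are even.

For a real root $x_k$, consider

$$f^{(k)}(x,y):=\eta^{-m}f\big(a+\eta(x_k+x),y\big)=U\big(a+\eta(x_k+x),y\big)\,Q(x_k+x,y).$$

This element is admissible, and its limit has order $m_k$ in $x$ at $y=0$. If it falls under Case 1, it is a sum of squares. If it falls under Case 2, then $m_k<m$. Indeed, $m_k=m$ would force $x_k=0$, and (4) applied to $f^{(k)}$ would then give $\bar Q=x^m$. By the second induction, $f^{(k)}$ is again a sum of squares.

The polynomial $Q_k(x_k+x,y)$ differs from $f^{(k)}$ by a unit whose limit is positive at $0$. By Lemma 2, each $Q_k$ is a sum of squares in $\mathcal O_y[x]$. By (1), so is $Q$, say $Q=\sum_i s_i^2$. Leading coefficients of real squares cannot cancel, so $\deg_x s_i\le m/2$. Hence the functions

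$$\eta^{m/2}s_i\big((x-a)/\eta,\,y\big)$$

belong to $\mathcal O_y[x]$. Their squares add up to $P$. □

## 4 A separation method of polylogarithmic size

We now cover the junction set by charts on which every valid linear inequality becomes an admissible function. For an affine function $f(t,q,z)$, we denote its vector of $z$-coefficients by $\alpha$.

### 4.1 Reduction to one concave pipe

Call a junction set *regular* if every $\psi_i$ is analytic on $(l_i,u_i)$ and each of $\psi_i'$ and $\psi_i''$ is identically zero or nowhere zero there. Under (B), we also require $\psi_i$ to be a single polynomial on $[l_i,u_i]$. By subdividing the flow intervals, every junction set becomes a finite union of regular ones.

Under (A), we group the multipliers $\alpha$ of [4,16] by their signs. The following exchange argument is standard in separable optimization, see for instance [10].

**Lemma 3** *Assume (A) and let $\sigma\in\{-1,1\}^d$. There is a finite family $\mathcal X_\sigma$ of regular junction sets contained in $X$ and satisfying (A) such that:*

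1. *each member has at most one index $j$ with $l_j<u_j$ and $\sigma_j\psi_j''<0$;*
2. *every affine function with $\sigma_i\alpha_i\ge0$ for all $i$ attains its minimum over $X$ on a member of $\mathcal X_\sigma$.*

*Proof* We may assume that $X$ is regular. Let $J$ be the set of indices with $l_i<u_i$ and $\sigma_i\psi_i''<0$. Form $\mathcal X_\sigma$ by fixing all but at most one of the flows in $J$ at a bound, in all feasible ways.

Choose a minimizer with as many flows at their bounds as possible. Suppose that two flows $i,j\in J$ lie strictly between their bounds. The objective is concave along the flow direction $e_i-e_j$, and hence constant on the feasible segment. Moving to an endpoint of this segment contradicts the choice of the minimizer. □

Under (B), we let $\mathcal X_\sigma$ consist of all regular pieces of $X$. Then the second statement of the lemma holds trivially.

### 4.2 Covering by charts

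**Observation 1** *Let $h$ be continuous and semialgebraic on a compact interval and analytic in its interior. Let $\delta(s)$ be the distance from $s$ to the endpoints. There are $\theta,K>0$ such that, for every interior point $s$, the function $h$ extends holomorphically to the disc of radius $\theta\delta(s)$ about $s$, with modulus and complexity at most $K$. If $h$ (or $h''$) has no interior zero, then $\theta$ can be chosen such that $h$ (or $h''$) varies by a factor of at most two on the real points of each disc.*

Near the endpoints, the extension and the estimates follow from the convergent Puiseux series of $h$. Elsewhere they follow from compactness. The complexity is bounded because each extension is a branch of one fixed algebraic function over a disc.

**Proposition 1** *Let $X$ be a regular junction set satisfying (A) or (B), and fix an index $j$. There are a constant $K$ and a family of holomorphic maps $\varphi:\Delta_1\subseteq\mathbb C^d\to\mathbb C^{2d+1}$, called charts, with the following properties.*

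1. *The components of each chart have modulus and complexity at most $K$, and real points are mapped into $X$.*
2. *In coordinates $(\tau,y_1,\dots,y_{d-1})$, each chart has the form $(t,q,\psi(q))$, where $t$ is affine in $\tau$ and $q=p(t)+Ay$ with a constant matrix $A$.*
3. *Under (A), $p$ is constant and $q_j$ depends only on $y_1$. For every nonconstant $q_i$, the function $\psi_i''(q_i)$ is identically zero or varies by a factor of at most two on the real points.*
4. *For fixed $r\in(0,1)$ and every $\varepsilon\in(0,\frac12)$, there are $O(\log^d(1/\varepsilon))$ charts such that every point of $X$ is within distance $\varepsilon$ of one of the sets $\varphi([-r,r]^d)$.*

*Proof* We first decompose $X$ into families of simplices. Since $\psi_i$ is monotone, the flow and pressure bounds restrict $q_i$ to an interval $[l_i(t),u_i(t)]$. Its endpoints are continuous semialgebraic functions on the compact set of values $t$ that occur in $X$. For each such $t$, the feasible flows form a polytope of dimension at most $d-1$. Its vertices are among finitely many candidates $v(t)$, obtained by putting all flows but one at a bound.

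Cut the set of values $t$ into finitely many points and open intervals. We can arrange that, on each interval, the functions $l_i,u_i$ are analytic and all slacks $v_i-l_i$ and $u_i-v_i$ have constant sign, possibly zero. By Carathéodory's theorem, $X$ is a finite union of sets

$$\Big\{(t,q,\psi(q))\ \Big|\ t\in T,\ q=\sum_{k=1}^d\lambda_kv^k(t),\ \lambda\ge0,\ \sum_k\lambda_k=1\Big\}.\tag{5}$$

Here $T$ is a point or the closure of one of the intervals, and the $v^k$ are feasible candidates. It suffices to treat one such set. Choose $\theta\le\frac12$ as in Observation 1, simultaneously for the components of the $v^k$, their slacks and the laws $\psi_i$.

Next, we define the charts. Let $t_0$ be a relative interior point of $T$. Let $\delta_0$ be its distance to the endpoints, with $\delta_0=0$ if $T$ is a point. For convex weights $\lambda^0$, put

$$p(t):=\sum_k\lambda_k^0v^k(t),\qquad \delta_i:=\min\{p_i(t_0)-l_i(t_0),\ u_i(t_0)-p_i(t_0)\}.$$

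Equip the space $\{w\in\mathbb R^d\mid\sum_iw_i=0,\ w_i=0\text{ if }\delta_i=0\}$ with the norm $\big(\sum_{\delta_i>0}w_i^2/\delta_i^2\big)^{1/2}$. Choose an orthonormal basis in which only the first vector may have a nonzero $j$-th entry. Pad it with zero vectors to obtain $a^1,\dots,a^{d-1}$. The chart is given by

$$t=t_0+\theta\delta_0\tau,\qquad q=p(t)+\frac\theta d\sum_{k=1}^{d-1}y_ka^k.\tag{6}$$

On $\Delta_1$ we have $|q_i-p_i(t)|\le\theta\delta_i$. For real $\tau$, each slack of $p_i(t)$ is within a factor of two of its value at $t_0$, and so is at least $\delta_i/2$. Hence real points are mapped into $X$.

Under (B), the laws are polynomials. Under (A), the bounds and $p$ are constant, so each nonconstant $q_i$ stays in a disc covered by Observation 1. This proves statements 1–3.

It remains to select the charts. The parametrization (5) is continuous and semialgebraic on a compact set, and hence Hölder continuous. At the cost of an error $\varepsilon$, we may therefore assume that all $\lambda_k\ge\eta$ and, unless $T$ is a point, that $t$ has distance at least $\eta$ from the endpoints. Here $\log(1/\eta)=O(\log(1/\varepsilon))$.

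Let $c>0$ be a small constant. Subdivide the ranges of $t$ and of each $\lambda_k$ geometrically into $O(\log(1/\eta))$ intervals, such that any two points $(t,\lambda)$ and $(t_0,\lambda^0)$ of the same cell satisfy

$$|t-t_0|\le c\,\delta_0,\qquad|\lambda_k-\lambda^0_k|\le c\,\lambda_k^0.$$

Some weight is at least $1/d$ and so lies in one of $O(1)$ intervals. Hence only $O(\log^d(1/\eta))$ cells are nonempty.

Choose one point $(t_0,\lambda^0)$ in each nonempty cell. For any other point of that cell,

$$|q_i-p_i(t)|=\Big|\sum_k(\lambda_k-\lambda_k^0)\big(v_i^k(t)-l_i(t)\big)\Big|\le c\,\big(p_i(t)-l_i(t)\big).$$

The same estimate holds with the upper slack, so $|q_i-p_i(t)|\le2c\,\delta_i$. The point therefore has coordinates $|\tau|\le c/\theta$ and $|y_k|\le2cd^{3/2}/\theta$ in (6). For small $c$, these are at most $r$. □

### 4.3 The semidefinite relaxation

*Proof of Theorem 1* Fix $\sigma$ and apply Proposition 1 to each member of $\mathcal X_\sigma$. Under (A), let $j$ be the exceptional index of Lemma 3, if there is one. Let $f$ be an affine function with

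$$\|\nabla f\|=1,\qquad \min_Xf=0,\qquad\sigma_i\alpha_i\ge0\quad(i=1,\dots,d).\tag{7}$$

We claim that $f\circ\varphi$ is $K'$-admissible, with $K'$ independent of $f$ and of the chart $\varphi$. Only the Hessian condition needs to be checked. Under (B), let $\tau$ play the role of $x$. The Hessian in the other variables is then constant. Under (A), let $y_1$ play the role of $x$. The Hessian in the other variables is a sum of terms $\alpha_i\psi_i''(q_i)\,b_ib_i^\top$ with constant vectors $b_i$ and $i\ne j$. Each coefficient is nonnegative and varies by a factor of at most two. This proves the claim.

By Theorem 3, there is a single integer $N$ such that

$$f\circ\varphi=\sum_{k=1}^Ng_k^2,\qquad |g_k|\le N\ \text{ on }\Delta_{1/N},$$

for all $\sigma$, $f$ and $\varphi$. Put $r:=1/(4N)$ and select charts according to statement 4 of Proposition 1.

Let $\varphi_\beta$, $\beta\in\mathbb N_0^d$, be the Taylor coefficients of a chart. For an integer $D$, define

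$$R(\varphi):=\Big\{\sum_{|\beta|\le2D}m_\beta\varphi_\beta\ \Big|\ m_0=1,\ \ |m_\beta|\le r^{|\beta|}m_0,\ \ (m_{\beta+\gamma})_{|\beta|,|\gamma|\le D}\succeq0\Big\}.\tag{8}$$

For $x\in[-r,r]^d$, the choice $m_\beta=x^\beta$ is feasible. By Cauchy's estimates, $\varphi(x)$ is thus within distance $O(2^{-D})$ of $R(\varphi)$.

For the converse estimate, consider the submultiplicative norm $\|g\|_r:=\sum_\beta|g_\beta|r^{|\beta|}$, and let $T_D$ denote truncation at degree $D$. Cauchy's estimates give

$$\|g_k\|_r\le2^dN,\qquad\|g_k-T_Dg_k\|_r\le2^dN2^{-D}.$$

Let $w\in R(\varphi)$ be given by $m$, and let $\Lambda$ be the linear functional with $\Lambda(x^\beta)=m_\beta$. It is nonnegative on squares of polynomials of degree at most $D$, and $|\Lambda(g)|\le\|g\|_r$. Hence

$$f(w)=\Lambda\big(T_{2D}(f\circ\varphi)\big)\ge-\sum_k\big\|g_k^2-(T_Dg_k)^2\big\|_r\ge-2^{2d+1}N^32^{-D}.$$

Choose $D=O(\log(1/\varepsilon))$ such that both errors are at most $\varepsilon$. We now set

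$$R_\sigma:=\operatorname{conv}\Big(\bigcup_\varphi R(\varphi)\Big)+[-2\varepsilon,2\varepsilon]^{2d+1},\qquad C_\sigma:=\{(0,0,z)\mid\sigma_iz_i\ge0\ \forall i\},$$

where $\varphi$ runs through the charts selected for $\mathcal X_\sigma$. Finally, let

$$Y_\varepsilon:=\bigcap_{\sigma\in\{-1,1\}^d}(R_\sigma+C_\sigma).$$

The compact set $R_\sigma$ contains all members of $\mathcal X_\sigma$. An affine function that is nonnegative on the closed convex set $R_\sigma+C_\sigma$ satisfies $\sigma_i\alpha_i\ge0$ for all $i$. By Sect. 4.1, it is nonnegative on $X$. This proves $Y\subseteq Y_\varepsilon$.

Conversely, every affine $f$ with $\|\nabla f\|=1$ and $\min_Xf=0$ satisfies (7) for some $\sigma$. Thus $f\ge-C_0\varepsilon$ on $Y_\varepsilon$, where $C_0:=1+2\sqrt{2d+1}$. It follows that $Y_\varepsilon\subseteq Y+C_0\varepsilon\mathbb B$, and we replace $\varepsilon$ by $\varepsilon/C_0$.

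To represent the convex hull in $R_\sigma$, take one vector $m$ for each chart and replace the equations $m_0=1$ by the condition that these entries sum to one. There are $O(\log^d(1/\varepsilon))$ charts. Each contributes one LMI of order $\binom{D+d}d$ and $O(D^d)$ variables and linear constraints. □

### 4.4 Deriving linear inequalities

**Corollary 1** *Under the assumptions of Theorem 1, let $\bar w\in\mathbb R^{2d+1}$ be given. One semidefinite program of size polynomial in $\log(1/\varepsilon)$ either certifies $\operatorname{dist}(\bar w,Y)\le\varepsilon$ or yields a cutting plane of $Y$ for $\bar w$. The distance of this plane from $\bar w$ is at least $\operatorname{dist}(\bar w,Y)-\varepsilon$.*

*Proof* Compute the Euclidean projection $w^\star$ of $\bar w$ onto $Y_\varepsilon$. If $w^\star=\bar w$, the first alternative holds. Otherwise, the inequality $(\bar w-w^\star)^\top(w-w^\star)\le0$ is valid for $Y$ and violated by $\bar w$. Its hyperplane has distance $\operatorname{dist}(\bar w,Y_\varepsilon)\ge\operatorname{dist}(\bar w,Y)-\varepsilon$ from $\bar w$. □

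The relaxation also fits into the method of [16]. The function $\min\{\alpha^\top z\mid(t,q,z)\in Y_\varepsilon\}$ is convex in $q$, concave in $\alpha$, and underestimates $\alpha^\top\psi(q)$ at feasible flows. Using it in place of the convex envelope keeps their separation problem convex. For the classes (A) and (B), this provides approximations of the kind requested there.

## 5 Junctions without an exact representation

### 5.1 A necessary condition

We adapt Scheiderer's local argument [20] to boundary points. By a *fractional polynomial* we mean an element of $\mathbb R[x,y^{1/N},y^{-1/N}]$ for some $N$.

**Lemma 4** *Suppose that $Y$ is semidefinite representable. Let $\Omega\subseteq\mathbb R^n$ be an open box and let $\chi:\Omega\times(0,\delta)\to X$ be semialgebraic. Then there is a point $\xi\in\Omega$ with the following property. Let $\gamma$ be an analytic curve with $\gamma(0)=\xi$, let $k\ge1$ be an integer, and let $f_\varepsilon$ be affine functions that are nonnegative on $X$. If*

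$$F(x,y)=\lim_{\varepsilon\to0^+}f_\varepsilon\big(\chi(\gamma(\varepsilon x),\varepsilon^ky)\big)$$

*exists for all $x\in\mathbb R$ and $y>0$, then $F$ is a sum of squares of fractional polynomials.*

*Proof* By [20, Theorem 3.4 and Remark 3.5], there is a finite-dimensional space $V$ of semialgebraic functions on $X$ such that every affine function nonnegative on $X$ is a sum of squares from $V$.

We apply the Puiseux theorem with parameters [18] to a basis of $V$ composed with $\chi$. For $\xi$ outside a nowhere dense set, each function $v(\chi(\xi',y))$ is given near $(\xi,0)$, for $y>0$, by a convergent series in $\xi'-\xi$ and $y^{1/N}$. The exponents of $y$ are bounded below. Fix such a point $\xi$ and substitute $\xi'=\gamma(x)$.

Give $x$ weight $1$ and $y$ weight $k$. By Gaussian elimination, the resulting space of series has a basis $v_1,\dots,v_p$ whose parts of lowest weight $w_1,\dots,w_p$ are linearly independent. These parts are fractional polynomials. If $d_j$ is the weight of $w_j$, then the vector

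$$v^\varepsilon:=\big(\varepsilon^{-d_j}v_j(\varepsilon x,\varepsilon^ky)\big)_{j=1}^p$$

converges pointwise to $w=(w_j)$.

The functions converging to $F$ have the form $(v^\varepsilon)^\top G_\varepsilon v^\varepsilon$ with $G_\varepsilon\succeq0$. Evaluation at $p$ points where the values of $w$ are linearly independent shows that $G_\varepsilon$ stays bounded. A limit point $G\succeq0$ satisfies $F=w^\top Gw$. □

**Lemma 5** *Let $\omega,K>0$ and let $\lambda(x)$ be affine and nonconstant. Let $\kappa\in(\frac32,2)$ be rational. Neither of the functions*

$$F_1=\omega(x^2-1)^2+\lambda(x)y+Ky^\kappa,\qquad F_2=\omega(x^3-x)^2+\lambda(x)y+Ky^2$$

*is a sum of squares of fractional polynomials.*

*Proof* We use the following fact. A finite sum of powers of $y$ vanishes if it is $O(y^{1/2})$ as $y\to0$ and $o(y^{1/2})$ as $y\to\infty$.

Suppose that $F_1=\|g\|^2$ for a vector $g$ of fractional polynomials. Then $g=g_2(y)x^2+g_1(y)x+g_0(y)$. Since $F_1(\pm1,y)=O(y)$, we have $g_1=O(y^{1/2})$ as $y\to0$. Since $F_1(\pm y^{\kappa/4},y)=O(y^\kappa)$, we have $g_1=O(y^{\kappa/4})$ as $y\to\infty$. Thus $g_1=0$ and $F_1$ is even in $x$, a contradiction.

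Now suppose that $F_2=\|g\|^2$. With $\rho:=x^3-x$, write $g=g_3\rho+g_2x^2+g_1x+g_0$. For every $x$,

$$2g_2(y)x^2=g(x,y)+g(-x,y)-2g(0,y).$$

Taking $x=1$ gives $g_2=O(y^{1/2})$ as $y\to0$. Taking $x=y^{1/3}$ gives $g_2=O(y^{1/3})$ as $y\to\infty$. Thus $g_2=0$.

Expand $\|g\|^2$ in the linearly independent polynomials $\rho^2,x\rho,\rho,x^2,x,1$. The coefficient of $x^2$ is $\|g_1\|^2$, so $g_1=0$. Then the coefficient of $x$ vanishes as well, although $\lambda$ is nonconstant. □

### 5.2 A water junction of degree four

*Proof of Theorem 2, part 1* Take $b=3$ and

$$|q_1-8|\le\delta,\qquad|q_2-1|\le\delta,\qquad0\le q_3\le\delta,$$

with a small $\delta\in(0,1)$ and redundant bounds on $q_4$. Fix $t$ at any value. Put $s:=q_1+q_2-3$ and $G(s):=s^\kappa$. Then $q_4=-(s+q_3)$ and $z_4=-G(s+q_3)$.

We first construct valid inequalities with contact of order four. Let $\beta:=1/(\kappa-1)\in(1,2)$. For $\xi$ near $(8,1)$, put $s_0:=\xi_1+\xi_2-3$ and consider the equations

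$$\xi_1r_1+\xi_2r_2=\xi_1r_1^2+\xi_2r_2^2=s_0.\tag{9}$$

At $\xi=(8,1)$ they have the solution $r=(\frac12,2)$, with nonsingular Jacobian. So they have a positive solution that depends analytically on $\xi$ nearby. Define $f_1,f_2$ by

$$f_i'(q)=G'(s_0)\Big(1+\frac{(q/\xi_i)^{\kappa-1}-1}{r_i}\Big),\qquad f_1(\xi_1)+f_2(\xi_2)=G(s_0).$$

Each $f_i$ is convex, and $f_i(q_i)$ is affine in $(q_i,z_i)$.

Along the curve $q_i(h):=\xi_i(1+r_ih)^\beta$, both derivatives equal $G'(s_0)(1+h)$. This curve therefore minimizes $f_1+f_2$ for given $s$, and it can be parametrized by $s$. Write the minimum value as $G(s)+V(s)$. Then $V(s_0)=0$ and

$$V'(s(h))=G'\big(s_0(1+h)^\beta\big)-G'(s(h)).$$

By (9),

$$s_0(1+h)^\beta-s(h)=\binom\beta3\big(s_0-\xi_1r_1^3-\xi_2r_2^3\big)h^3+O(h^4).$$

We have $\binom\beta3<0$, and the second factor equals $6-9$ at $\xi=(8,1)$. Hence $V(s)=\omega(\xi,s)(s-s_0)^4$, where $\omega$ is analytic and positive near $(8,1,6)$. Fix $\delta$ so small that, for all $\xi$ and $(q_1,q_2)$ in the box,

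$$f_1(q_1)+f_2(q_2)\ge G(s)+\omega(\xi,s)(s-s_0)^4,\qquad\omega(\xi,s)\ge\omega_{\min}>0.\tag{10}$$

The first inequality is an equation along the curve.

Parametrize $X$ by $((q_1,q_2),q_3)$. Suppose that $Y$ is semidefinite representable, and take $\xi$ from Lemma 4. Put $\omega_0:=\omega(\xi,s_0)$, $c:=G''(s_0)$ and $E(w):=G(w)-G(s_0)-G'(s_0)(w-s_0)$. Choose $K>0$ such that

$$F(x,y):=\omega_0(x^2-1)^2+c(2-x)y+Ky^\kappa\ge0\qquad(x\in\mathbb R,\ y\ge0).$$

This is possible by Young's inequality, since $(x-2)^{\kappa/(\kappa-1)}\le(x^2-1)^2$ for $x\ge2$. On $X$, the function

$$
\begin{aligned}
g_\varepsilon:={}&f_1(q_1)+f_2(q_2)-G(s+q_3)+G'(s_0)q_3-\frac{4\omega_0}c\varepsilon^2E(s+q_3)\\
&+\omega_0\varepsilon^4+2c\varepsilon q_3+K\varepsilon^{4-3\kappa}q_3^\kappa
\end{aligned}
$$

is affine in $(q,z)$. Substitute $s=s_0+\varepsilon x$ and $q_3=\varepsilon^3y$. By (10), we have $\varepsilon^{-4}g_\varepsilon\ge F_\varepsilon(x,y)$, with equality along the curve, where

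$$F_\varepsilon:=\omega(\xi,s)x^4-\frac{E(s+q_3)-E(s)}{\varepsilon^4}-\frac{4\omega_0E(s+q_3)}{c\,\varepsilon^2}+\omega_0+2cy+Ky^\kappa.$$

By Taylor's formula, $F_\varepsilon\to F$ uniformly on bounded sets. On the whole feasible range,

$$F_\varepsilon\ge\omega_{\min}x^4+Ky^\kappa-C\big(x^2+|x|y+\varepsilon^2y^2\big)$$

with $C$ independent of $\varepsilon$. Here $|x|y\le|x|^3+y^{3/2}$. Moreover, $y\le\varepsilon^{-3}$ gives $\varepsilon^2y^2\le\varepsilon^{3\kappa-4}y^\kappa$. Since $\kappa>\frac32$, the function $F_\varepsilon$ is positive outside a fixed bounded set for all small $\varepsilon$.

Consequently, there are constants $\eta_\varepsilon\to0$ such that $\varepsilon^{-4}g_\varepsilon+\eta_\varepsilon\ge0$ on $X$. Apply Lemma 4 with $k=3$ and the curve parametrized by $s-s_0$. It shows that $F$ is a sum of squares of fractional polynomials, which contradicts Lemma 5. □

### 5.3 A gas junction of degree six

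*Proof of Theorem 2, part 2* Take $b=0$ and let $t$ range over a compact interval $I\subset(0,1)$, chosen below. Set $\underline\pi_i=\overline\pi_i=i$ for $i=1,\dots,4$, and let $0\le q_5\le1$. All other bounds are redundant. Then

$$q_i=\sqrt{i-t}\quad(i\le4),\qquad z_5=q_5^2,\qquad z_6=-(s(t)+q_5)^2,\qquad s(t):=\sum_{i=1}^4\sqrt{i-t}.$$

Let $\mathcal U$ be the span of $1,t,q_1,\dots,q_4$. These six functions and $s^2$ are linearly independent. This follows by analytic continuation around the points $t=i$, each of which changes the sign of exactly one square root. Hence there is $t_0\in(0,1)$ at which the Wronskians of the first six and of all seven functions are nonzero.

Given nodes $\tau_1,\dots,\tau_6$ near $t_0$, possibly repeated, there is a unique $v\in\mathcal U$ such that $s^2+v$ vanishes at the nodes with multiplicity. Indeed, when written with divided differences, this is a linear system that depends continuously on $\tau$ and is nonsingular at $\tau=(t_0,\dots,t_0)$. Newton's interpolation formula gives

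$$s(t)^2+v(t)=\omega(\tau,t)\prod_{j=1}^6(t-\tau_j)$$

with continuous $\omega$. By the second Wronskian, $\omega$ is nonzero when all arguments equal $t_0$. Choose $I$ around $t_0$ such that $\omega$ has a constant sign $\sigma$ on $I^7$. Put $K:=\max_I|s'|^2/\min_{I^7}|\omega|$.

Parametrize $X$ by $(t,q_5)$. Suppose that $Y$ is semidefinite representable, and take $\xi$ in the interior of $I$ from Lemma 4. Let $v_\varepsilon$ belong to the nodes $\xi-\varepsilon,\xi,\xi+\varepsilon$, each taken twice. On $X$, the function

$$g_\varepsilon:=\sigma\big((s(t)+q_5)^2+v_\varepsilon(t)\big)-2\sigma s(\xi+2\sigma\varepsilon)\,q_5+(K\varepsilon^{-4}-\sigma)q_5^2$$

is affine in $(t,q,z)$. Substitute $t=\xi+\varepsilon x$ and $q_5=\varepsilon^5y$. Since $s'<0$, the mean value theorem gives

$$\varepsilon^{-6}g_\varepsilon=|\omega|\,(x^3-x)^2+2|s'(\zeta)|\,(2-\sigma x)\,y+Ky^2$$

for some $\zeta$ between $t$ and $\xi+2\sigma\varepsilon$.

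If $\sigma x\le2$, all three terms are nonnegative. Otherwise $|2-\sigma x|\le|x^3-x|$, and the sum is nonnegative by the choice of $K$. So $g_\varepsilon\ge0$ on $X$. As $\varepsilon\to0$, the expression converges to a function of the form $F_2$ in Lemma 5. This contradicts Lemma 4 with $k=5$. □

## 6 Conclusion

We have approximated the simultaneous convex hull of a fixed junction by semidefinite programs whose size is polylogarithmic in the inverse error. This holds for any degree and free flow directions, either for continuous semialgebraic laws without bounds on the neighboring pressures, or for piecewise quadratic laws with such bounds. In both classes, exact semidefinite representations do not exist in general.

The results concern the size of formulations, and we have not tested the relaxations numerically. The constant in Theorem 3 comes from a compactness argument, so an explicit bound would be needed for an implementation with a certified error. The proof does not cover general laws combined with bounds on the neighboring pressures. It also remains open whether the exponents in Theorem 1 and the degrees in Theorem 2 can be lowered.
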